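# LOCAL V-KERNEL SMOOTHING BEATS FOURTH ORDER ONLY BY NEARLY INTERPOLATING THE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If noise in score estimation is what lets a diffusion model leave its training set, how close to the data distribution can it get? Can better features bring it closer? We study these questions for the V kernel model of linear score estimators. In this model the learned distribution, averaged over training noise, is a Gaussian mixture centered on the $M$ training points, with variances proportional to their leverage scores. We use equal mixture weights, squared $L^2$ risk, and densities on the $D$-dimensional torus that are bounded away from zero. We prove an inequality that holds for every data-independent feature map. It implies that the worst-case risk is at least of order $M^{-8/(8+D)}$, even on a two-parameter family of analytic densities, provided that across the family the leverages stay away from one and no training point is smeared over a fixed fraction of the domain. Bin features attain this rate. The leverage condition cannot be dropped: we construct heavy-tailed features that beat the rate by a power of $M$ in every dimension. For $D\le4$ they come within $M^{\varepsilon}$ of the minimax rate at every Hölder smoothness above four.

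## 1 INTRODUCTION

A diffusion model that learns the score of its training set exactly can only return training examples. The paper *High variance score function estimates help diffusion models generalize*, cited below as HV, proposes that estimation noise prevents this. For score estimators that are linear in a set of features, HV argues that each example is replaced on average by a Gaussian with a feature-dependent variance, the *V kernel*. It suggests that this kernel is a useful inductive bias. Vastola (2025) develops the proposal further.

Existing theory does not say how useful the kernel can be. Stopping the exact sampler early gives a Gaussian kernel density estimate (Li et al., 2024), whose fixed bandwidth can exploit only two derivatives of the density. Minimax guarantees at higher smoothness rely on suitably restricted or specially designed score estimators (Oko et al., 2023; Dou et al., 2024; Miyatake, 2026). Precise analyses of random feature and kernel models treat particular feature families (George et al., 2025; Latourelle-Vigeant et al., 2026). Experiments that question the role of target noise (Bertrand et al., 2025) do not bound what it could achieve.

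The closest results come from density estimation. Abramson (1982) found that kernel variances inversely proportional to the density cancel the second-order bias, and Giné & Sang (2010) proved fourth-order rates for a data-driven version. Still higher orders are possible when kernel locations and scales can be prescribed freely (Jones et al., 1994). Leverage scores are also known to vary inversely with a power of the density (Pauwels et al., 2018). But leverage scores cannot be prescribed freely, because they form the diagonal of a projection built from the sample.

What, then, can be achieved by choosing the features? We show that the V kernel of bin features follows Abramson's rule. Our main result is that no local V kernel has a better rate unless the score model nearly interpolates its noisy targets at some training points. We then construct features that do have a better rate. They show that the lower bound is tight up to an arbitrarily small power of $M$.

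## 2 MATHEMATICAL FORMULATION

**Leverage and the V kernel.** Let $\mu_1,\dots,\mu_M$ be independent draws from a density $p$ on $\mathbb T^D=\mathbb R^D/\mathbb Z^D$. A *design* consists of a number $\tau>0$ and a measurable feature map $\phi:\mathbb T^D\to\mathbb R^F$ whose span contains the constants. The design may depend on $M$, but not on the sample.

Let $\Phi$ be the matrix with rows $\phi(\mu_m)^T$, and let $H$ be the orthogonal projection onto its column space. The *leverage* of $\mu_m$ is $h_m=H_{mm}\in[1/M,1]$. It is the weight that the least-squares fit at $\mu_m$ gives to that point's own target, so $h_m=1$ means interpolation. Write $K_v$ for the density of $\mathcal N(0,v\mathbf I)$ reduced modulo one. We study

$$\hat q=\frac1M\sum_{m=1}^M K_{V_m}(\cdot-\mu_m),\qquad V_m=\tau h_m. \tag{1}$$

The bracket in HV's Eq. 20 equals $Mh_m$ at $\mu_m$. Thus (1) is the distribution in HV's Corollary 1.4, with equal weights and with all prefactors absorbed into $\tau$.

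**Relation to denoising score matching.** HV reaches its formula through a path integral approximation, which we do not use. Appendix A derives (1) as an exact limit of a sampler whose last step uses a score fitted by denoising score matching (DSM). That limit requires a last step much longer than the training noise variance, a different scaling from HV's. Our theorems concern (1), however it arises.

**Risk.** Put $\mathcal R(p)=\mathbb E_p\|\hat q-p\|_2^2$. For $A\ge2$, let $\mathcal P(\beta,A)$ contain the densities with $p\ge1/A$ and $\|p\|_{C^\beta}\le A$. For integer $\beta$, this norm requires Lipschitz derivatives of order $\beta-1$. The minimax risk over this class has order $M^{-2\beta/(2\beta+D)}$ (see Tsybakov, 2009). We call $M^{-8/(8+D)}$ the *fourth-order rate*.

## 3 LEVERAGE AND BIAS: INTUITION

This section is heuristic and is not used in the proofs. Expanding (1) for small variances gives

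$$\mathbb E\hat q-p\approx\tfrac12\Delta\big(p\,\mathbb E[V_1\mid\mu_1=\cdot\,]\big)+\tfrac18\Delta^2\big(p\,\mathbb E[V_1^2\mid\mu_1=\cdot\,]\big)+\cdots. \tag{2}$$

Suppose each small cell has its own $r$ features. The leverages in a cell sum to $r$, however many points it contains. Hence $p\,\mathbb E[V_1\mid\mu_1]$ is roughly constant, and the first term vanishes.

The second term involves the sum of the *squared* leverages in a cell. If leverage is shared evenly, doubling the number of points halves this sum, and the term survives. To remove it, the sum must stay the same as points are added. This suggests that a few points must keep much of the leverage for themselves.

General features need not be local or share leverage evenly, and the terms of (2) could cancel one another. The proof handles these possibilities by computing how the bias responds to a change in $p$. Nonlocality turns out to push that response in the same direction as even sharing does.

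## 4 MAIN THEORETICAL RESULTS

The lower bound uses only the densities

$$p_\theta(y)=1+\theta\cdot e(y),\qquad e(y)=(\cos2\pi y_1,\ \sin2\pi y_1),\qquad \theta\in\mathbb R^2,\ |\theta|<1.$$

**Theorem 1 (Accuracy beyond fourth order requires near interpolation or nonlocal smoothing)** *For every $\gamma\in(0,1)$ there are $\eta\in(0,1/2)$ and $v_0,c,M_0>0$, depending only on $\gamma$ and $D$, such that the following holds. For any $M\ge M_0$ and any design, define*

$$R=\sup_{|\theta|\le1/10}\mathcal R(p_\theta),\qquad \mathcal I=\sup_{|\theta|\le1-\eta}\mathbb E_\theta\big[V_1^2\,\mathbf 1\{h_1>\gamma\ \text{or}\ V_1>v_0\}\big].$$

*Then*

$$\sqrt R+\mathcal I\ \ge\ c\min\{1,(MR)^{-4/D}\}. \tag{3}$$

*If $\gamma\le1/4$, the supremum defining $\mathcal I$ may be restricted to $|\theta|\le1/10$.*

The proof is in Appendix B. It assumes nothing about the number, size, smoothness or support of the features. When $R\le M^{-8/(8+D)}$, the right side of (3) is at least $cM^{-4/(8+D)}$. This gives the first consequence.

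**Corollary 1.1 (Local V kernels with leverage bounded away from one saturate)** *A sequence of designs with $\mathcal I=o(M^{-4/(8+D)})$ for some $\gamma<1$ has $R\ge c'M^{-8/(8+D)}$ for all large $M$, where $c'>0$ depends only on $\gamma$ and $D$.*

The next result shows that high leverage really does permit a better rate.

**Theorem 2 (Heavy-tailed features pass the barrier)** *Let $\beta>4$, $A\ge2$, $\varepsilon>0$ and*

$$\rho=\min\Big\{\frac{2\beta}{2\beta+D},\ \frac8{D+4}\Big\}>\frac8{8+D}.$$

*There are designs with smooth features, $F=o(M)$ and $\tau=M^{-2(1-\rho)/D}$ such that*

$$\sup_{p\in\mathcal P(\beta,A)}\mathcal R(p)=O(M^{-\rho+\varepsilon}).$$

The proof is in Appendix D. The exponent $\rho$ is the minimax exponent for every $\beta>4$ if $D\le4$, and for $\beta\le4D/(D-4)$ if $D>4$. These kernels are local, since $V_m\le\tau\to0$.

**Corollary 2.1 (The inequality is tight)** *Fix $\gamma<1$ and $8/(8+D)<\rho<\min\{1,8/(D+4)\}$. Designs with $R=O(M^{-\rho})$ must have $\mathcal I=\Omega(M^{-4(1-\rho)/D})$. For every $\varepsilon>0$, some such designs have $\mathcal I\le M^{-4(1-\rho)/D+\varepsilon}$.*

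For the first claim, $\sqrt R$ is negligible in (3) because $\rho/2>4(1-\rho)/D$. For the second, choose $\beta$ so that Theorem 2 has an exponent slightly above $\rho$, take $A$ large, and use $\mathcal I\le\tau^2$.

### 4.1 SPECIAL CASES

**Corollary 1.2 (Features that are not too concentrated saturate)** *Let the features be orthonormal in $L^2(\mathbb T^D)$, and put $N_\phi=\sup_y|\phi(y)|^2$. If $N_\phi=o(M/\log M)$ and $\tau N_\phi/M\to0$, then $R=\Omega(M^{-8/(8+D)})$.*

To see this, note that $\mathbb E_\theta\Phi^T\Phi\succeq\eta M\mathbf I$ and that each summand of $\Phi^T\Phi$ has norm at most $N_\phi$. The matrix Chernoff bound (Tropp, 2012) gives $\Phi^T\Phi\succeq\eta M\mathbf I/2$ except with probability $Fe^{-\eta M/(8N_\phi)}$. On this event every $h_m$ is at most $2N_\phi/(\eta M)$. Since $F\le N_\phi$ and $\tau=o(M)$, the quantity $\mathcal I$ decays faster than every power of $M$.

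Fourier features, equal bins and splines of fixed degree on uniform grids all have $N_\phi=O(F)$. For these, the hypotheses say that $F=o(M/\log M)$ and that the average variance $\tau F/M$ tends to zero. The bins of HV's Section 5.3 already attain the bound.

**Proposition 3 (Bin features are minimax up to fourth order)** *For $0<\beta\le4$, there are designs whose features are indicators of equal cubes and which satisfy $\sup_{\mathcal P(\beta,A)}\mathcal R=O(M^{-2\beta/(2\beta+D)})$. For each $\gamma$, their $\mathcal I$ decays faster than every power of $M$.*

This is Abramson's estimator with a histogram pilot, and the cancellation behind it is his. Appendix C gives the proof in our setting.

## 5 INTERPRETING THE BARRIER

### 5.1 EXAMPLE: BIN FEATURES

HV observes that bins containing little probability receive more noise. Proposition 3 quantifies the benefit. In one dimension, the risk for a density with four derivatives is $O(M^{-8/9})$, compared with order $M^{-4/5}$ for a fixed Gaussian bandwidth. Least squares supplies the required density estimate itself, since a point's leverage is the reciprocal of its bin count.

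### 5.2 EXAMPLE: HEAVY-TAILED FEATURES

In Theorem 2, each small cube has a fixed number of features whose magnitudes follow a power law. Adding points to a cube then has almost the same effect in distribution as rescaling its feature vectors. Rescaling does not change leverage. Every power sum of the leverages is therefore almost independent of the local density, which suppresses the higher terms in (2).

### 5.3 GENERAL ROLE OF INTERPOLATION

Both examples have $F/M\to0$, so both are underparameterized. They differ in whether some points nearly determine their own fitted values. This use of interpolation is compatible with the obstructions to benign overfitting in Farghly et al. (2026). Those concern the score loss, whereas (1) is an output distribution averaged over training noise.

## 6 DISCUSSION AND CONCLUSION

Local V kernels with leverage bounded away from one can exploit exactly four derivatives of the density. Allowing leverage near one improves the rate in every dimension. When $D\le4$, it removes the smoothness limit entirely, up to $M^\varepsilon$.

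The results have several restrictions. (i) They concern the equally weighted mixture (1), and do not cover general time-correlated score noise. (ii) As in HV, the output is averaged over training noise; a single model in the limit of Appendix A remains atomic. (iii) The torus and the positive lower bound on $p$ exclude tail effects that can spoil Abramson's rule (Terrell & Scott, 1992). (iv) We have not determined the best unrestricted rate when $D>4$ and $\beta>4D/(D-4)$, or whether the event $V_1>v_0$ can be removed from Theorem 1.

## REFERENCES

- Abramson (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* 10.
- Bertrand, Gagneux, Massias & Emonet (2025). On the closed-form of flow matching: generalization does not arise from target stochasticity.
- Dou, Kotekal, Xu & Zhou (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
- Farghly, Dupuis, Durmus & Simsekli (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
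- George, Veiga & Macris (2025). Denoising score matching with random features. arXiv:2502.00336.
- Giné & Sang (2010). Uniform asymptotics for kernel density estimators with variable bandwidths. arXiv:1007.4350.
- Hall (1990). On the bias of variable bandwidth curve estimators. *Biometrika* 77.
- HV. High variance score function estimates help diffusion models generalize. Manuscript.
- Jones, McKay & Hu (1994). Variable location and scale kernel density estimation. *Ann. Inst. Statist. Math.* 46.
- Kingman (1975). Random discrete distributions. *J. R. Stat. Soc. B* 37.
- Last & Penrose (2017). *Lectures on the Poisson Process.*
- Latourelle-Vigeant, Chewi, Pooladian, Sous & Misiakiewicz (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
- Li, Chen & Li (2024). A good score does not lead to a good generative model. arXiv:2401.04856.
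- Miyatake (2026). Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205.
- Oko, Akiyama & Suzuki (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Pauwels, Bach & Vert (2018). Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.
- Terrell & Scott (1992). Variable kernel density estimation. *Ann. Statist.* 20.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsybakov (2009). *Introduction to Nonparametric Estimation.*
- Vastola (2025). Generalization through variance: how noise shapes inductive biases in diffusion models. arXiv:2504.12532.

## A LEVERAGE SCORES AND DENOISING SCORE MATCHING

### A.1 STANDARD IDENTITIES

These identities do not require a constant feature. Let $U$ be the span of the features. Since $H$ is a projection,

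$$h_m=\max_{u\in U}\frac{u(\mu_m)^2}{\sum_ju(\mu_j)^2},\qquad\sum_{z\ne j}H_{jz}^2=h_j(1-h_j),\qquad H_{jz}^2\le h_jh_z, \tag{4}$$

where $0/0=0$. A superscript $(z)$ means that a quantity is recomputed after deleting $\mu_z$. If $h_z<1$, the Sherman–Morrison formula gives

$$H^{(z)}_{ij}=H_{ij}+\frac{H_{iz}H_{jz}}{1-h_z}. \tag{5}$$

If $h_z=1$, then $H_{jz}=0$ for $j\neq z$ and the remaining entries do not change. In both cases,

$$h_j^{(z)}-h_j\ge H_{jz}^2,\qquad\sum_{j\ne z}\big(h_j^{(z)}-h_j\big)\le h_z. \tag{6}$$

Suppose $h_2<1$, and let the values of $u\in U$ on the sample without $\mu_2$ form the first column of $H^{(2)}$. Then

$$u(\mu_1)=h_1^{(2)}\le\frac{h_1}{1-h_2},\qquad u(\mu_2)=\frac{H_{12}}{1-h_2}. \tag{7}$$

Indeed, the vector $H_{\cdot1}+H_{\cdot2}H_{12}/(1-h_2)$ has the required entries by (5). By (4), when $h_2<1$ the value at $\mu_2$ is determined by the other values.

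### A.2 AN EXACT DERIVATION OF THE MIXTURE

Use the forward process with no drift and $\sigma_t^2=t$. Regard the training points as elements of $[0,1)^D$, extend $\phi$ periodically, and reduce outputs modulo one. Starting from the exact marginal, follow the probability flow with the empirical score down to time $t_0$. Finish with the Euler step $x\mapsto x+t_0\hat s(x)/2$. Here $\hat s=\mathbf W\phi/\sigma$ minimizes the DSM loss on $N_0$ noisy copies $\mu_m+\sigma\epsilon_{m,i}$ of each training point.

**Proposition 4 (The last step produces the V kernel)** *Fix the training set and $N_0$. Suppose that $\phi$ is continuous at the training points and $\Phi$ has full column rank. If $t_0,\sigma\to0$ with $t_0^2/(4N_0\sigma^2)\to\tau$, the output law averaged over training noise converges weakly to (1).*

*Proof.* The state at time $t_0$ has the law of $x=\mu_m+\sqrt{t_0}\,\epsilon'$, with $m$ uniform, independently of the training noise. The weights minimize $\sum_{j,i}|\mathbf W\phi(\mu_j+\sigma\epsilon_{j,i})+\epsilon_{j,i}|^2$. By continuity and full rank, $\mathbf W\phi(x)\to-\sum_jH_{mj}\bar\epsilon_j$ almost surely, where $\bar\epsilon_j$ is the mean noise at $\mu_j$. This limit has law $\mathcal N(0,h_m\mathbf I/N_0)$. Multiply it by $t_0/(2\sigma)\to\sqrt{N_0\tau}$. ∎

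The usual choice $\sigma^2=t_0$ gives $\tau=0$, so in this limit it returns the training set.

## B PROOF OF THEOREM 1

Throughout, $|\theta|\le1/10$ and $\mathbb E=\mathbb E_\theta$. Put

$$f(x)=1-e^{-x},\quad e_k(y)=e^{2\pi ik\cdot y},\quad a_k=2\pi^2|k|^2,\quad T_k=\sum_me_k(\mu_m)f(a_kV_m).$$

Then $\int e_k\hat q=M^{-1}\sum_me_k(\mu_m)-T_k/M$. Deleting a point gives

$$T_k-T_k^{(z)}=e_k(\mu_z)f(a_kV_z)-\sum_{j\ne z}e_k(\mu_j)\delta_{jz},\qquad\delta_{jz}=f(a_kV_j^{(z)})-f(a_kV_j)\ge0. \tag{8}$$

Since $f$ is 1-Lipschitz on $[0,\infty)$, (6) implies $|T_k-T_k^{(z)}|\le2a_kV_z$.

### B.1 SMALL RISK REQUIRES SMOOTHING

Let $s=\mathbb EV_1$. For $k\ne0$, set $Z_k=\sum_z\overline{e_k(\mu_z)}/p_\theta(\mu_z)$. Its summands have mean zero, and

$$\mathbb E|Z_k|^2\le\tfrac{10}9M,\qquad\mathbb E\Big[Z_k\,\frac1M\sum_me_k(\mu_m)\Big]=1.$$

The $z$th summand is independent of $T_k^{(z)}$, so $|\mathbb E[Z_kT_k]|/M\le\frac{20}9a_ks$. If $a_ks\le1/5$, it follows that $|\mathbb E[Z_k\int e_k(\hat q-p_\theta)]|\ge5/9$. Cauchy–Schwarz then gives $\mathbb E|\int e_k(\hat q-p_\theta)|^2\ge1/(4M)$. By Parseval's identity,

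$$4MR\ge\#\{k\ne0:a_ks\le1/5\}.$$

When $s\le1/(10\pi^2)$, this count is at least $c_Ds^{-D/2}$. Therefore

$$\mathbb EV_1^2\ge s^2\ge c\min\{1,(MR)^{-4/D}\}. \tag{9}$$

### B.2 THE DIVERGENCE OF THE BIAS

Take $k=(1,0,\dots,0)$ and identify $e_k$ with the unit vector $e$. Write

$$a=2\pi^2,\qquad x_m=aV_m,\qquad x_0=av_0,\qquad Q=\mathbb Ex_1^2,\qquad d_{jz}=1-e(\mu_j)\cdot e(\mu_z)\in[0,2].$$

The vector field $\mathcal B(\theta)=\mathbb E_\theta T_k/M=-\mathbb E_\theta\int e\,(\hat q-p_\theta)$ is polynomial in $\theta$, and $|\mathcal B|\le\sqrt R$. Differentiate the product density. The variable $e(\mu_z)/p_\theta(\mu_z)$ has mean zero, so we may subtract $T_k^{(z)}$ in the $z$th term. Equation (8) gives

$$\operatorname{div}\mathcal B=\frac1M\sum_z\mathbb E\,\frac{f(x_z)-\sum_{j\ne z}\delta_{jz}+\sum_{j\ne z}\delta_{jz}d_{jz}}{p_\theta(\mu_z)}.$$

Let $g(x)=x-f(x)$. This function is convex, with $g'=f$ and $0\le g(x)\le\min(x,x^2/2)$. By (6),

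$$f(x_z)-\sum_{j\ne z}\delta_{jz}\ \ge\ -g(x_z)+\sum_{j\ne z}\big[g(x_j^{(z)})-g(x_j)\big]\ \ge\ -\frac{x_z^2}2+a\tau\sum_{j\ne z}f(x_j)H_{jz}^2.$$

Also $a\tau H_{jz}^2\le x_j$, so

$$\delta_{jz}\ge f(x_j+a\tau H_{jz}^2)-f(x_j)\ge a\tau H_{jz}^2e^{-2x_j}.$$

Define $\mathcal E=(M-1)a\tau\,\mathbb E[H_{12}^2d_{12}e^{-2x_1}]$. Using (4), exchangeability and $10/11\le1/p_\theta\le10/9$, we obtain

$$\operatorname{div}\mathcal B\ge-\tfrac59Q+\tfrac{10}{11}\big(\mathbb E[x_1f(x_1)(1-h_1)]+\mathcal E\big).$$

Now $xf(x)(1-h)\ge x^2-x^2\min(1,x/2)-x^2h$. Splitting at $x_0$ and using $10/11-5/9>1/3$ yields

$$\operatorname{div}\mathcal B\ge\Big(\frac13-\frac{x_0}2\Big)Q-a^2\mathcal I-\frac{10}{11}\big(\mathbb E[x_1^2h_1]-\mathcal E\big). \tag{10}$$

### B.3 LEVERAGE THAT STAYS BELOW ONE IS SMALL OR NONLOCAL

It remains to control the last term. If a point has appreciable leverage and shares features only with its neighbors, lowering the density around it should push its leverage toward one. The next lemma makes this precise.

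**Lemma 5** *Let $\kappa=2/(1-\gamma)$, $C_1=5\kappa^4$, $\eta\in(0,1/2)$ and $P_\gamma=\sup_{|\theta'|\le1-\eta}\mathbb P_{\theta'}(h_1>\gamma)$. There is $C_2=C_2(\gamma,\eta)$ such that, for $M\ge3$,*

$$\mathbb Eh_1^3\le C_1\eta\,\mathbb Eh_1^2+C_1(M-1)\mathbb E[h_1H_{12}^2d_{12}]+C_2\big(P_\gamma+\mathbb Eh_1^2/M\big).$$

*Proof.* Put $\gamma'=(1+\gamma)/2$, so that $\gamma'-\gamma=1-\gamma'=1/\kappa$. Let $h(y\mid Y)$ be the leverage of $y$ when it is appended to a sample $Y$. Write $|\cdot|$ for the volume of a set.

*A small exceptional set.* Let $X=(\mu_3,\dots,\mu_M)$ and $W=\{y:h(y\mid X)>\gamma'\}$. By (6), the number of $j$ with $h_j^{(1)}-h_j>1/\kappa$ is at most $\kappa h_1$. Being an integer, it is also at most $(\kappa h_1)^2$. Hence

$$\tfrac9{10}\mathbb E|W|\le\mathbb P\big(h_2^{(1)}>\gamma'\big)\le P_\gamma+\kappa^2\,\mathbb Eh_1^2/(M-1). \tag{11}$$

*Densities with a dip.* Fix a finite $\eta$-net $\{\omega_i\}$ of the unit circle and put $p_i=1-(1-\eta)\omega_i\cdot e$. Then $\eta\le p_i\le2$. For every $y$, some $i$ satisfies

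$$p_i(y')\le2\eta+1-e(y)\cdot e(y')\quad\text{for all }y'. \tag{12}$$

Condition on $X$. Let $Y^i$ be obtained by drawing $M-1$ fresh points from $p_i$ and discarding those in $W$. Define

$$G=\big\{y\notin W:\ \mathbb P\big(h(y\mid Y^i)\le\gamma'\mid X\big)\ge1/2\text{ for every }i\big\}.$$

To bound $|G^c|$, draw $M$ points from $p_i$ and delete those in $W$ one at a time. By (6), each deletion raises the remaining leverages by nonnegative amounts whose total is at most one. A survivor with final leverage above $\gamma'$ either started above $\gamma$ or gained more than $1/\kappa$. Taking the expected number of such survivors and dividing by $M$ gives

$$\int_{W^c}\mathbb P\big(h(y\mid Y^i)>\gamma'\mid X\big)\,p_i(y)\,dy\le P_\gamma+2\kappa|W|.$$

Thus each $i$ excludes from $G$ a subset of $W^c$ with volume at most $2(P_\gamma+2\kappa|W|)/\eta$. Since $\mu_1$ is independent of $X$, (11) implies

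$$\mathbb P(\mu_1\notin G)\le C_2\big(P_\gamma+\mathbb Eh_1^2/M\big). \tag{13}$$

*An inequality on $G$.* Fix $y\in G$ and $u\in U$. When $h(y\mid Y^i)\le\gamma'$, (4) gives $u(y)^2\le\kappa\sum_{y'\in Y^i}u(y')^2$. This event has probability at least $1/2$. Taking expectations and using (12),

$$u(y)^2\le2\kappa(M-1)\int_{W^c}u(y')^2\,[2\eta+1-e(y)\cdot e(y')]\,dy'.$$

Apply this with $y=\mu_1$ and with the function $u$ from (7), which can be chosen without reference to $\mu_2$. If $\mu_2\notin W$, then $h_2\le h_2^{(1)}\le\gamma'$. In that case (7) gives $|u(\mu_2)|\le\kappa|H_{12}|$ and $h_1^{(2)}\le\kappa h_1$. Multiply the last display by $h_1^{(2)}$ and use $p_\theta\ge9/10$. On $\{\mu_1\in G\}$ we get

$$\big(h_1^{(2)}\big)^3\le\tfrac{20}9\kappa^4(M-1)\,\mathbb E\big[h_1H_{12}^2(2\eta+d_{12})\mid\mu_1,X\big].$$

Finally, $h_1\le h_1^{(2)}\le1$, and $(M-1)\mathbb E[h_1H_{12}^2]\le\mathbb Eh_1^2$ by (4). Taking expectations and adding (13) proves the lemma. ∎

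### B.4 CONCLUSION

Choose $\eta=x_0=1/(50C_1)$ and $M_0=\max(3,50C_2)$. Multiply Lemma 5 by $(a\tau)^2$ and note that $\tau^2P_\gamma\le\mathcal I/\gamma^2$. Splitting at $x_1=x_0$ and using (4) gives

$$(M-1)a\tau\,\mathbb E[x_1H_{12}^2d_{12}]\le x_0e^{2x_0}\mathcal E+2a^2\mathcal I.$$

Since $C_1x_0e^{2x_0}\le1$, we conclude that $\mathbb E[x_1^2h_1]\le Q/25+\mathcal E+C\mathcal I$. By (10),

$$\operatorname{div}\mathcal B\ge Q/4-C\mathcal I\qquad\text{whenever }|\theta|\le1/10.$$

By the divergence theorem, the mean of $\operatorname{div}\mathcal B$ over this disk is at most $20\sqrt R$. Combining this with (9) proves (3).

If $\gamma\le1/4$, use $\mathbb E[x_1^2h_1]\le Q/4+a^2\mathcal I$ and $\mathcal E\ge0$ directly in (10). This gives $\operatorname{div}\mathcal B\ge Q/24-C\mathcal I$ and involves only $|\theta|\le1/10$. ∎

## C BIAS AND VARIANCE FOR FEATURES ON A GRID

Partition the torus into cubes of side $\ell=1/L$. Let $\bar p(y)$ be the mean of $p$ on the cube containing $y$. Put $n=M\ell^D$ and $Sg(x)=\int_{[-1/2,1/2]^D}g(x+\ell s)\,ds$. All bounds below are uniform over $\mathcal P(\beta,A)$.

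### C.1 TWO ESTIMATES

The first estimate adapts the expansion of Hall (1990) to a grid.

**Lemma 6 (Bias)** *Let $w(t)=1$ or $w(t)=1/t$. Let $\chi$ be smooth on $[1/A,A]$, and let $\ell^2\le v\le1$. For every fixed $b$, uniformly in $x$,*

$$\int K_{vw(\bar p(y))}(x-y)\chi(\bar p(y))p(y)\,dy=\sum_{0\le j<\beta/2}\frac{v^j}{2^jj!}\Delta^j\big[p\,S\big((\chi w^j)\circ Sp\big)\big](x)+O\Big(\|\chi\|_{C^{\lceil\beta\rceil}}\big[v^{\beta/2}+(\ell^2/v)^b\big]\Big).$$

*Moreover, for $1\le j<\beta/2$,*

$$\|\Delta^j[p\,S(1/Sp)]\|_\infty=O\big(\ell^{\min(2,\beta-2j)}\big). \tag{14}$$

*Proof.* Normalize $\|\chi\|_{C^{\lceil\beta\rceil}}=1$. If $y$ has offset $\ell s$ from the center of its cube, then $\bar p(y)=Sp(y-\ell s)$. Define

$$\Psi(y,z,s)=p(y)\,\chi(t)\,\mathcal N(z;0,w(t)\mathbf I),\qquad t=Sp(y-\ell s).$$

Unwrap the Gaussian and substitute $y=x+\sqrt v\,z$. The integral becomes

$$\int_{[-1/2,1/2]^D}(\ell/\sqrt v)^D\sum_{z\in\Gamma_s}\Psi(x+\sqrt v\,z,z,s)\,ds,$$

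where $\Gamma_s$ is a translate of $(\ell/\sqrt v)\mathbb Z^D$. The $C^\beta$ norm of $\Psi(\cdot,z,s)$ has Gaussian decay in $z$. Taylor expansion in the first argument about $x$, through orders $|\alpha|<\beta$, therefore leaves an error $O(v^{\beta/2})$.

Each function $z\mapsto z^\alpha\partial_y^\alpha\Psi(x,z,s)$ has uniformly bounded Schwartz seminorms. Poisson summation replaces its normalized lattice sum by its integral, with error $O((\ell^2/v)^b)$. Odd Gaussian moments vanish, and those of order $2j$ combine into $\Delta^j/(2^jj!)$ applied to $p\,\chi(t)w(t)^j$. Integrating in $s$ proves the expansion.

For (14), write

$$p\,S(1/Sp)-1=p\,(S-\mathrm{id})(1/Sp)-\frac{(S-\mathrm{id})p}{Sp}.$$

The cube is symmetric, so $\|\partial^\alpha(S-\mathrm{id})g\|_\infty\le C\ell^{\min(2,\beta-2j)}\|g\|_{C^\beta}$ for $|\alpha|\le2j$. Apply the product rule. ∎

**Lemma 7 (Variance)** *Suppose the pairs consisting of $\mu_m$ and its feature vector are i.i.d., and denote their leverages by $h_m^0$. A constant feature is not required. For $v_-\in(0,1]$, let $\tilde q$ be the mixture (1) with variances $\tilde V_m=\max(\tau h_m^0,v_-)$. Then*

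$$\mathbb E\|\tilde q-\mathbb E\tilde q\|_2^2\le\frac{C}{Mv_-^{D/2}}\Big(1+\frac{\tau^2\,\mathbb E(h_1^0)^2}{v_-^2}\Big).$$

*Proof.* For $v\ge v_-$, Parseval's identity gives

$$\|K_v\|_2\le Cv_-^{-D/4},\qquad\|\partial_vK_v\|_2\le Cv_-^{-1-D/4}. \tag{15}$$

By (6), deleting point $z$ while keeping the factor $1/M$ changes $\tilde q$ by at most $CM^{-1}v_-^{-D/4}(1+\tau h_z^0/v_-)$ in $L^2$. The Efron–Stein inequality bounds the variance by the sum of the expected squares of these changes. ∎

### C.2 PROOF OF PROPOSITION 3

Take $v=M^{-2/(2\beta+D)}$, $L=\lceil v^{-(1+\beta/D)/2}\rceil$ and $\tau=nv$. Then $n\asymp v^{-\beta/2}$ and $\ell^2/v\le v^{\beta/D}$. With indicator features, a point in a cube containing $N$ points has leverage $1/N$.

By the Chernoff bound, all counts lie in $[n/(2A),2An]$ except with probability $O(Me^{-cn})$. On this event $h_m\le2A/n$ and $v/(2A)\le V_m\le2Av$. The same argument for $\eta\le p_\theta\le2$ proves the claim about $\mathcal I$. The exceptional event contributes negligibly to the risk, because $V_m\ge\tau/M$ bounds $\hat q$ by a power of $M$. Lemma 7 with $v_-=v/(2A)$ now bounds the variance by $O(v^{-D/2}/M)=O(v^\beta)$.

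Given $\mu_1=y$, the count in its cube is $N=1+\mathrm{Bin}(M-1,n\bar p(y)/M)$. Thus $N/n$ has mean $\bar p(y)+O(1/n)$ and variance $O(1/n)$. On $[1/(2A),2A]$, the first two derivatives of $t\mapsto K_{v/t}$ are bounded pointwise by $CK_{4Av}$. Taylor's theorem gives

$$\mathbb E\hat q(x)=\int K_{v/\bar p(y)}(x-y)p(y)\,dy+O(1/n).$$

Apply Lemma 6 with $\chi=1$ and $w(t)=1/t$. The term $j=0$ is $p(x)$. The only other possible term is $j=1$, which is $O(v\ell^{\beta-2})$ by (14). Hence the bias is $O(v^{\beta/2})$ and the risk is $O(v^\beta)$. ∎

## D PROOF OF THEOREM 2

### D.1 LEVERAGES THAT FORGET THE SAMPLE SIZE

The law of the normalized jumps of a stable subordinator does not depend on its intensity (Kingman, 1975). We use a vector version of this fact. Gaussian quadrature replaces the infinitely many small jumps by finitely many, and taking the dimension large keeps all leverages from being too small.

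**Lemma 8** *For every integer $b\ge1$ there is a probability law $\nu$ on $\mathbb R^r$, $r=4b+4$, with the following property. Draw a Poisson$(\lambda)$ number of independent vectors from $\nu$, with leverages $h_m$. There are constants $\Theta_j$ such that, for each fixed $j\ge1$, as $\lambda\to\infty$,*

$$\mathbb E\sum_mh_m^j=\Theta_j+O(\lambda^{-b}),\qquad\mathbb P\big(\text{some }h_m<\lambda^{-7}\big)=O(\lambda^{-b}).$$

*Proof.* We use vectors $\xi=\sqrt w\,g$, where $g$ is uniform on the unit sphere and independent of the weight $w$. We also use the Mecke formula: the expected sum over distinct points of a Poisson process equals the integral against the product intensity, with those points added to the process (Last & Penrose, 2017, Chapter 4).

*The scale-invariant process.* Let $\Pi(dw)=\frac12w^{-3/2}dw$ on $(0,\infty)$. Suppose the weights form a Poisson process with intensity $\lambda'\Pi$. Then $\Sigma=\sum\xi\xi^T$ is almost surely finite and positive definite. Multiplying all weights by $(\lambda')^{-2}$ changes the intensity to $\Pi$ and leaves each $\xi^T\Sigma^{-1}\xi$ unchanged. Hence

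$$\Theta_j:=\mathbb E\sum(\xi^T\Sigma^{-1}\xi)^j\le r$$

does not depend on $\lambda'$.

*The finite process.* The $b$-point Gauss rule for $w\,\Pi(dw)$ on $(0,1)$ has interior nodes and positive masses, and is exact through degree $2b-1$. Divide each mass by its node, and add $\Pi|_{[1,\infty)}$. This gives a finite measure $\Pi'$, supported away from zero, with

$$\int_{(0,1)}w^i\,d\Pi'=\int_{(0,1)}w^i\,d\Pi\qquad(1\le i\le2b). \tag{16}$$

Let $Z\ge1$ be its total mass, and let $\nu$ be the law of $\sqrt w\,g$ with $w\sim\Pi'/Z$. The weights in a Poisson$(\lambda)$ sample have intensity $\lambda'\Pi'$, where $\lambda'=\lambda/Z$.

*Comparison.* Couple the two processes so that they share their *large* points, those with $w\ge1$. Let $\mathcal G$ be the event that, for each coordinate vector, some point with $w\ge\lambda^{3/2}$ has direction within $1/(2\sqrt r)$ of it. Then $\mathbb P(\mathcal G^c)\le re^{-c\lambda^{1/4}}$. On $\mathcal G$, the matrix of these $r$ directions is within $1/2$ of the identity in operator norm. The Gram matrix $\Sigma_0$ of the large points therefore has $\|\Sigma_0^{-1}\|\le4\lambda^{-3/2}$.

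Work on $\mathcal G$, in either process. Let $\Sigma_1$ be the Gram matrix of the remaining, *small*, points. Put $\varrho=\|\Sigma_0^{-1}\|\operatorname{tr}\Sigma_1$ and

$$T(\zeta)=\sum_{\rm large}\big(\xi^T(\Sigma_0+\zeta\Sigma_1)^{-1}\xi\big)^j+\sum_{\rm small}\big(\zeta\,\xi^T(\Sigma_0+\zeta\Sigma_1)^{-1}\xi\big)^j.$$

Thus $T(1)=\sum h_m^j$. For complex $|\zeta|\le1/(2\varrho)$, we have $|\xi^T(\Sigma_0+\zeta\Sigma_1)^{-1}\xi|\le2\xi^T\Sigma_0^{-1}\xi$. So $T$ is analytic there, with $|T|\le2^jr+1$. By Cauchy's estimate, its Taylor coefficients satisfy $|c_i|\le C(2\varrho)^i$. It follows that

$$\Big|T(1)-\sum_{i=0}^{2b}c_i\Big|\le C'\varrho^{2b+1}. \tag{17}$$

For $\varrho\le1/4$, this follows by summing the series. For $\varrho>1/4$, it follows from $T(1)\le r$ and the coefficient bounds.

Condition on the large points and expand the inverse in a Neumann series. Each $c_i$ is a sum over $i$-tuples of small points, with repetitions allowed. A summand is the product of the $i$ weights times a bounded function of the directions and the pattern of repetitions. By the Mecke formula, the conditional mean of $c_i$ depends on the intensity of the small weights only through its moments of orders $1,\dots,i$. By (16), these means agree in the two processes for $i\le2b$.

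Each cumulant of $\operatorname{tr}\Sigma_1$ is $O(\lambda)$, so $\mathbb E[\varrho^{2b+1};\mathcal G]=O(\lambda^{-b-1/2})$. Together with (17) and the bound $\sum h_m^j\le r$ on $\mathcal G^c$, this proves the first assertion.

*The smallest leverage.* Add an independent point $\sqrt w\,g\sim\nu$ to the finite process. Let $u$ be the projection of $g$ onto the orthogonal complement of the other points with weight above $\lambda^4$. Their number is Poisson with mean at most $1/\lambda$, so it exceeds $r/2$ with probability $O(\lambda^{-r/2})$. Otherwise $|u|^2$ stochastically dominates a $\mathrm{Beta}(r/4,r/4)$ variable.

Hence, except with probability $O(\lambda^{-r/4})$, we have $|u|^2\ge1/\lambda$ and there are at most $2\lambda$ other points. Testing (4) with $\xi\mapsto u\cdot\xi$ shows that the added point then has leverage at least

$$\frac{w|u|^4}{w|u|^4+2\lambda^5|u|^2}\ge c\lambda^{-6}.$$

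Here we used that $w$ is bounded below. By the Mecke formula, the expected number of points with leverage below $\lambda^{-7}$ is $O(\lambda^{1-r/4})=O(\lambda^{-b})$. ∎

### D.2 RISK WITH INDEPENDENT MARKS

Fix a small $\delta>0$ and take $L=\lceil M^{(1-\delta)/D}\rceil$, so that $n\asymp M^\delta$. Take $\nu$ from Lemma 8, with $b$ sufficiently large in terms of $\delta,\beta,D$. Constants in exponents written $O(\delta)$ depend only on $\beta$ and $D$.

For now, attach an independent mark $\xi_m\sim\nu$ to each training point. Use the constant feature together with the $r$ features $\mathbf 1_B(\mu_m)\xi_m$ for each cube $B$. Thus $F=rL^D+1=o(M)$. Let $h_m^0$ be the leverage without the constant feature. It equals the leverage of $\xi_m$ among the marks in its own cube. Define $\tilde q$ as in Lemma 7, with $v_-=\tau(An)^{-7}$.

*Reduction to $\tilde q$.* A sample of size $M$ is a Poisson$(M)$ sample conditioned on an event of probability at least $1/(e\sqrt M)$. Lemma 8 and a union bound over cubes show that all $\tau h_m^0\ge v_-$, except with probability $O(M^{3/2}n^{-b})$. Both mixtures are bounded by a power of $M$ that does not depend on $b$. For large $b$, the exceptional event therefore contributes $O(1/M)$ to $\mathbb E\|\hat q-\tilde q\|_2^2$.

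Adding the constant feature raises the leverages by nonnegative amounts whose total is at most one. Outside the exceptional event, (15) gives $\|\hat q-\tilde q\|_2\le C\tau v_-^{-1-D/4}/M$. Since $\tau^{-D/2}/M=M^{-\rho}$, this bound and Lemma 7 yield

$$\mathbb E\|\hat q-\mathbb E\tilde q\|_2^2=O\big(M^{-\rho+O(\delta)}\big). \tag{18}$$

*The mean of $\tilde q$.* Given $\mu_1=y$, the number of other points in its cube is binomial. By Le Cam's inequality, it is within $O(n^2/M)$ of Poisson$(n\bar p(y))$ in total variation. Also $K_v\le(\tau/v_-)^{D/2}K_\tau$ for $v\in[v_-,\tau]$. Let $\chi_k(t)=\mathbb P(\mathrm{Poisson}(nt)=k-1)$, and let $\mathbb E_k$ denote expectation over a cube with $k$ marks. Then

$$\mathbb E\tilde q(x)=\sum_{k\ge1}\mathbb E_k\int K_{\tilde V_1}(x-y)\chi_k(\bar p(y))p(y)\,dy+O\big(M^{-1+O(\delta)}\big).$$

On $[1/A,A]$, we have $\sum_k\|\chi_k\|_\infty=O(n)$ and $\chi_k'=n(\chi_{k-1}-\chi_k)$. Hence $\sum_k\|\chi_k\|_{C^i}=O(n^{i+1})$. Moreover $\ell^2/v_-=M^{-2\rho/D+O(\delta)}$, which is a negative power of $M$ for small $\delta$. Apply Lemma 6 with $w=1$ and $v=\tilde V_1$, and sum over $k$:

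$$\mathbb E\tilde q=\sum_{0\le j<\beta/2}\frac{\tau^j}{2^jj!}\Delta^j\big[p\,S(\psi_j\circ Sp)\big]+O\big(M^{O(\delta)}[\tau^{\beta/2}+M^{-1}]\big), \tag{19}$$

where $\psi_j(t)=\sum_k\chi_k(t)\,\mathbb E_k(\tilde V_1/\tau)^j$. Since $\psi_0=1$, the first term is $p$.

For $j\ge1$, the quantity $nt\,\psi_j(t)$ is the expectation of $\sum_m(\tilde V_m/\tau)^j$ for a Poisson$(nt)$ sample. By Lemma 8 and Cauchy–Schwarz, removing the clipping changes it by $O(n^{1-b/2})$. The first assertion of Lemma 8 then gives

$$\psi_j(t)=\frac{\Theta_j}{nt}+E_j(t),\qquad\|E_j\|_\infty=O(n^{-b/2}),\qquad\|E_j\|_{C^{2i}}=O(n^{2i+1}).$$

Apply the Landau–Kolmogorov inequality $\|E\|_{C^i}^2\le C\|E\|_\infty\|E\|_{C^{2i}}$ with $i=\lceil\beta\rceil$. For large $b$, it gives $\|E_j\|_{C^i}=O(1/M)$. By (14) and $\ell^2\le\tau\le1$, the $j$th term of (19) is therefore

$$O\big(\tau^j\ell^{\min(2,\beta-2j)}+M^{-1}\big)=O\big(\tau\ell^2+\tau^{\beta/2}+M^{-1}\big).$$

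Consequently,

$$\|\mathbb E\tilde q-p\|_2^2=O\big(M^{O(\delta)}[\tau^\beta+\tau^2M^{-4/D}+M^{-2}]\big).$$

The condition $\rho\le2\beta/(2\beta+D)$ gives $\tau^\beta\le M^{-\rho}$. The condition $\rho\le8/(D+4)$ gives $\tau^2M^{-4/D}\le M^{-\rho}$. With (18) and $\delta$ small enough, the risk is $O(M^{-\rho+\varepsilon})$.

### D.3 DETERMINISTIC SMOOTH FEATURES

It remains to remove the auxiliary marks. Fix $M$ and choose a measurable map $\Xi:[0,1)^D\to\mathbb R^r$ that sends the uniform law to $\nu$. For an integer $J$, use the constant feature and

$$\phi_B(y)=\mathbf 1_B(y)\,\Xi(JLy\bmod1).$$

Call the cubes of side $1/(JL)$ *fine*. Averaging $p$ over fine cubes changes it by $O(1/J)$ in supremum norm. Under the averaged density, the mark $\Xi(JL\mu_m\bmod1)$ has law $\nu$ and is independent of the fine cube containing $\mu_m$. We can thus couple this model with that of Section D.2 so that all marks and fine cubes agree, except with probability $O(M/J)$.

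When they agree, the leverages are identical and corresponding centers differ by $O(1/J)$. Since $V_m\ge\tau/M$, the loss is bounded and is Lipschitz in the centers for fixed $M$. As $J\to\infty$, the risk therefore converges to that of Section D.2, uniformly in $p$. Fix $J$ so that the difference is at most $1/M$.

Finally, approximate the nonconstant features almost everywhere by smooth functions. Whenever $\Phi$ has full column rank, the projections $H$ converge. Because the directions of the marks are uniform on the sphere, full rank holds almost surely once every cube contains more than $r$ points. This fails with probability $O(Me^{-cn})$, which contributes negligibly to the risk. Dominated convergence, uniform in $p$ because $p\le A$, gives smooth features with risk $O(M^{-\rho+\varepsilon})$. ∎
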